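# What a graph determines about Wiener estimation in networks of dynamic systems: an exact semidefinite characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear dynamic network whose graph is known and whose transfer functions, noise spectra and node dimensions are not. One node is to be estimated, and several choices of sensors are available. This article determines all the constraints that the graph places on the resulting least square errors. For every directed graph, with loops and prescribed delays, and every finite list of filtering, smoothing or prediction schemes, the achievable lists of errors are dense in an explicit semidefinite cone of polynomial size. For two schemes the comparison is solved in closed form. The fraction of the variance explained by one scheme that the other is guaranteed to explain is exactly $\cos^2(\pi/2\ell)$, where $\ell\in\{1,3,5,\dots,\infty\}$ is a distance read from the graph. The case $\ell=\infty$ corresponds to $d$-separation. The intermediate values give sharp guarantees of 75%, about 90%, about 95%, and so on, where $d$-separation gives none. The article also gives a polynomial-time algorithm that finds a $k$-sensor estimator optimal for all dynamics whenever one exists.

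## Introduction

Sensors often have to be placed on a network when its interconnection diagram is known but its dynamics are not. One then wants to know how much the diagram alone says about the relative quality of different placements.

Materassi and Salapaka [1], building on [2], studied this question for Linear Dynamic Influence Models (LDIMs). They proved that a measurement which is $d$-separated from the target by the other measurements is irrelevant for both the causal and the non-causal Wiener filter. In their Example 2, repeated use of this fact singles out three of four sensors as optimal whatever the dynamics. Their condition is sufficient and qualitative. It leaves open which comparisons the graph implies, whether anything can be guaranteed when $d$-separation fails, and when an argument like that of their example exists.

This article answers these questions. The main result describes the closure of the set of all error profiles compatible with a graph by one positive semidefinite matrix per node and a list of linear equations. Consequently, a semidefinite program decides whether any given linear inequality among estimation errors follows from the graph. The cone contains more than $d$-separation: in general no finite list of linear inequalities describes it, and it yields fractional guarantees that are false for nonlinear Bayesian networks on the same graph.

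Several lines of work are related. For dynamic networks, Jahandari and Materassi [3] optimize the cost of the measurements used for consistent identification. Reiter et al. [4] characterize separation statements through algebraic conditions on the spectral density. In static models, Poh and Horvitz [5] derive orderings of the value of information from the topology. Chaudhuri [6] gives sufficient conditions for ordering squared partial correlations, with completeness on trees. Henckel et al. [7] compare adjustment sets graphically by asymptotic variance. Algorithms for subset selection such as [8], [9] take the covariance as known. None of these works describes the joint range of the estimation errors.

The closest work in technique is that of Kela et al. [10]. For bipartite graphs with edges from independent latent sources to observed variables, they characterize the observed covariance matrices by a decomposition into one positive semidefinite term per source. We also decompose by source, but apply the decomposition to Wiener residuals. This accommodates conditioning, feedback and timing on arbitrary graphs. Showing that a Gram matrix relaxation is exact when the dimension is free follows the pattern of performance estimation in optimization [11]. Our construction publishes differences of independent sources, a device familiar from secret key agreement [12] (see [13] for key dissemination over networks).

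As in [1], nodes are vector processes. Every guarantee below holds for all node dimensions, including scalar nodes. Exactness of the cone requires the dimensions to be unrestricted, and we show that the corresponding problem for scalar nodes is coNP-hard. The results on dominance and on optimal sparse estimators remain exact for scalar nodes when no delays are prescribed.

Section I gives preliminaries and Section II states the problems. Section III introduces comparison graphs. Section IV characterizes the error profiles. Section V derives the closed-form guarantee and relates it to $d$-separation. Section VI treats sparse estimators. The main construction is in the Appendix.

## Notation and basic definitions

- $G=(V,\vec E)$: a directed graph with $n$ nodes, possibly with loops but without self-loops.
- $x\in V$: the target node.
- $an(S)$: the nodes having a chain (directed path) to $S$, including $S$ itself. A node also counts as its own descendant.
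- $fa(c)$: the family of $c$, consisting of $c$ and its parents.
- $d_{pc}\in\mathbb Z_{\ge0}$: a known lower bound on the delay of the edge $p\to c$. Taking $d\equiv0$ imposes only causality.
- $d(c,w)$: the least total delay of a chain from $c$ to $w$, with $d(c,c)=0$.
- $\mathcal I$: an identity matrix. $\mathbf 1_S$: the indicator vector of $S$.
- $\langle\xi,\xi'\rangle=\mathbf E[\xi^T\xi']$ for random vectors of equal dimension.

## I. Preliminaries

### A. Graphs

For a set $U=an(U)$, the *moral graph* of $U$ is the undirected graph on $U$ that joins two nodes when both lie in $fa(c)$ for some $c\in U$. We write $dsep(I,Z,J)$ when $Z$ $d$-separates $I$ and $J$. We use the moralization criterion, which also holds with loops [14], [15]: for disjoint $I,Z,J$, we have $dsep(I,Z,J)$ if and only if $Z$ meets every path from $I$ to $J$ in the moral graph of $an(I\cup Z\cup J)$.

### B. Linear Dynamic Influence Models

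**Definition 1 (LDIM).** An LDIM on $(G,d)$ is a system $y=Q(z)y+e$, with one real vector process $y_v$ of finite dimension per node, such that:

1. the $e_v$ are zero-mean, mutually uncorrelated and wide-sense stationary, with rational spectral densities positive definite on the unit circle;
2. $Q$ is rational and stable, $Q_{cp}=0$ unless $p\to c$ is an edge, and $z^{d_{pc}}Q_{cp}$ is causal;
3. $\mathcal I-Q_{SS}$ has a stable causal inverse for each $S\subseteq V$.

These are the causal, causally well-posed models of [1], with nondegenerate noise and optional delay information.

Put $T=(\mathcal I-Q)^{-1}$. By the Cayley–Hamilton theorem, $T$ is a polynomial in $Q$. Its scalar coefficients are stable and causal, because each is $\det T$ times a polynomial in the entries of $Q$. The blocks of $Q^k$ are sums over walks in $G$. Hence

$$T_{wc}=0\ \text{ if } c\notin an(w),\qquad z^{d(c,w)}T_{wc}\ \text{ is causal if } c\in an(w).\tag{1}$$

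Let $\mathcal H_v$ be the closed linear span of the entries of $e_v(t)$, $t\in\mathbb Z$. All signals belong to the orthogonal sum $\mathcal H=\bigoplus_v\mathcal H_v$. Let $P_v$ be the orthogonal projection onto $\mathcal H_v$. For $g:V\to\mathbb R$ put $M_g=\sum_v g(v)P_v$. These operators act entrywise on vectors.

### C. Wiener errors

**Definition 2 (Measurement pattern).** A pattern is a map $a:V\to\mathbb Z\cup\{\pm\infty\}$. Its data space $\mathcal Y(a)$ is the closed span of the entries of $y_v(t)$ for $v\in V$ and integers $t\le a(v)$. Let $\xi_a$ be $y_x(0)$ minus its entrywise projection onto $\mathcal Y(a)$. The error of the pattern is $J(a)=\langle\xi_a,\xi_a\rangle$.

An unmeasured node has $a(v)=-\infty$. Setting $a=0$ on a sensor set $A$ gives the causal Wiener filter, $a=+\infty$ gives the non-causal filter, and $a=-1$ gives the one-step predictor. Mixed values describe sensors with different latencies.

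Two patterns have special roles. The pattern $\emptyset$ is identically $-\infty$, so $\xi_\emptyset=y_x(0)$. The pattern $\star$ is $0$ at $x$ and $-\infty$ elsewhere, so $\xi_\star=0$. The variance explained by $a$ is
$$R(a)=J(\emptyset)-J(a).$$

## II. Problem formulations

Fix a list $\mathcal A$ of $N$ patterns that includes $\emptyset$ and $\star$. Repeated patterns count as different indices.

**Problem 1 (Error profiles).** Describe the vectors $(J(a))_{a\in\mathcal A}$ produced by the LDIMs on $(G,d)$.

**Problem 2 (Guaranteed efficiency).** For patterns $a,b$, find the largest $\rho(a,b)\in[0,1]$ such that $R(a)\ge\rho(a,b)R(b)$ for every LDIM on $(G,d)$.

**Problem 3 (Optimal sparse estimator).** Given candidate sensors and a budget $k$, find a set of at most $k$ of them that is optimal for every LDIM on $(G,d)$, or show that none exists.

The irrelevance problem of [1] asks whether $J(A)=J(A\cup\{v\})$ always holds, and is a special case of Problem 2.

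## III. Comparison graphs

The following graph records where a signal released too late for pattern $a$ can still reach pattern $b$.

**Definition 3 (Comparison graph).** The undirected graph $\Gamma(a,b)$ has the vertices $V$ and an additional ground vertex $\partial$. Its edges are:

- (G1) $v-\partial$, whenever $a(v)<b(v)$;
- (G2) $p-c$, whenever $p\to c$ is in $\vec E$ and $a(p)+d_{pc}+d(c,w)<b(w)$ for some descendant $w$ of $c$.

Adding an integer leaves $\pm\infty$ unchanged. A connected component of $\Gamma(a,b)$ is *free* if it does not contain $\partial$.

**Lemma 4 (Transfer of orthogonality).** Let $g:V\to\mathbb R$ be constant on each component of $\Gamma(a,b)$ and zero on the component of $\partial$. In every LDIM on $(G,d)$, if $\xi\in\mathcal H$ is orthogonal to $\mathcal Y(a)$, then $M_g\xi$ is orthogonal to $\mathcal Y(b)$.

*Proof.* Define the bounded deterministic sequences
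$$u(t)=\mathbf E[\xi\,y(t)],\qquad u'(t)=\mathbf E[(M_g\xi)\,y(t)],\qquad \delta(t)=\mathbf E[\xi\,e(t)].$$
By hypothesis, $u_p(t)=0$ for $t\le a(p)$. The network equations give
$$u_c=\sum_pQ_{cp}u_p+\delta_c,\qquad u'_c=\sum_pQ_{cp}u'_p+g(c)\delta_c .$$
Hence $r_v:=u'_v-g(v)u_v$ satisfies $r_c=\sum_pQ_{cp}r_p+\sum_p(g(p)-g(c))Q_{cp}u_p$. All impulse responses are absolutely summable, so
$$r_w=\sum_{p\to c}\big(g(p)-g(c)\big)\,T_{wc}Q_{cp}\,u_p .$$

Fix $w$ and an integer $t\le b(w)$. A term can be nonzero only if $g(p)\ne g(c)$ and $c\in an(w)$. In that case $p-c$ is not an edge of $\Gamma(a,b)$, and (G2) gives $t-d(c,w)-d_{pc}\le a(p)$. By (1), the term at time $t$ involves only samples $u_p(t')$ with $t'\le a(p)$, which vanish.

Thus $u'_w(t)=g(w)u_w(t)$. If $g(w)\neq0$, then $b(w)\le a(w)$ by (G1), so $u_w(t)=0$. In all cases $u'_w(t)=0$. ∎

The entries of $\xi_a$ are orthogonal to $\mathcal Y(a)$, and those of $\xi_\emptyset-\xi_b$ lie in $\mathcal Y(b)$. For $g$ as in the lemma we therefore have

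$$\langle M_g\xi_a,\xi_\emptyset\rangle=\langle M_g\xi_a,\xi_b\rangle.\tag{2}$$

The next section shows that these identities account for every constraint on the errors.

## IV. Characterization of the error profiles

**Definition 5 (Error cone).** A *Gram family* consists of positive semidefinite matrices $X_v$, $v\in V$, with rows and columns indexed by $\mathcal A$ and with $X_v[\star,\star]=0$. Its *profile* is $F(a)=\sum_vX_v[a,a]$. The family satisfies condition $C(a,b)$ if

$$\sum_{v\in K}X_v[a,b]=\sum_{v\in K}X_v[a,\emptyset]\quad\text{for every free component $K$ of }\Gamma(a,b).\tag{3}$$

The error cone $\mathcal K$ is the set of profiles of Gram families that satisfy $C(a,b)$ for all $a,b\in\mathcal A$.

Positive semidefiniteness forces $X_v[a,\star]=0$ for all $a$. The next lemma turns a Gram family into a network. Its hypotheses are weaker than membership in $\mathcal K$, which will be useful in Section V.

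**Lemma 6 (Realization).** Let a Gram family have profile $F$, let $\mathcal B\subseteq\mathcal A$, and assume $C(a,\star)$ for all $a\in\mathcal B$. For every $\varepsilon>0$ there is an LDIM on $(G,d)$, with finite impulse responses and node dimensions at most $|\mathcal B|(|\vec E|+1)+1$, such that:

1. $J(b)\le F(b)+\varepsilon$ for each $b\in\mathcal A$ such that $C(a,b)$ holds for all $a\in\mathcal B$;
2. $J(a)\ge F(a)-\varepsilon$ for each $a\in\mathcal B$ such that $\sum_vX_v[a,\emptyset]=F(a)$.

*Proof.* See the Appendix. ∎

**Theorem 7 (Exact characterization).** For every directed graph $G$, all delays $d$, every target $x$ and every finite list $\mathcal A$,
$$\overline{\big\{(J(a))_{a\in\mathcal A}\ :\ \text{LDIMs on }(G,d)\big\}}=\mathcal K .$$
In particular, $\sum_ac_aJ(a)\ge0$ holds for all LDIMs on $(G,d)$ if and only if
$$\min\Big\{\sum_ac_aF(a)\ :\ F\in\mathcal K,\ \sum_aF(a)\le1\Big\}=0 .$$
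This is a semidefinite program with $n$ blocks of order $N$ and $O(nN^2)$ linear constraints.

*Proof.* Given an LDIM, put $X_v[a,b]=\langle P_v\xi_a,P_v\xi_b\rangle$. This is a Gram family with profile $J$. Equation (3) is (2) with $g=\mathbf 1_K$. Hence $J\in\mathcal K$.

The cone $\mathcal K$ is closed, because a bound on the profile bounds the diagonal of every $X_v$, and hence all its entries.

Conversely, take a Gram family satisfying all the conditions $C(a,b)$. In $\Gamma(a,a)$ the ground is isolated, so the free components partition $V$. Summing $C(a,a)$ over them gives $\sum_vX_v[a,\emptyset]=F(a)$. Lemma 6 with $\mathcal B=\mathcal A$ then provides one LDIM with $|J(a)-F(a)|\le\varepsilon$ for all $a\in\mathcal A$. ∎

**Remark.** Every non-strict continuous inequality among the errors holds for all LDIMs exactly when it holds on $\mathcal K$. Questions covered by the semidefinite program include diminishing returns of added sensors, the guarantee of a randomized placement against each competitor, and trade-offs between latency and sensor location.

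**Remark.** Reference [1] also allows non-causal $Q$. Theorem 7 holds for that larger class, with $d\equiv 0$, when all patterns other than $\star$ take only the values $\pm\infty$. For such a pattern $a$, each term that needs checking in Lemma 4 has $a(p)=+\infty$ and thus $u_p\equiv0$, so causality is not used. The conditions $C(\star,b)$ are trivial.

Fixing the node dimensions changes the nature of the problem.

**Proposition 8 (Scalar nodes).** Deciding whether a linear inequality among non-causal errors holds for all LDIMs on $G$ with scalar nodes is coNP-hard, even when $G$ is a star.

*Proof.* Let $H$ be an undirected graph on $\{1,\dots,m\}$ with independence number $\alpha(H)$. Let $G$ have the edges $x\to i$, $i=1,\dots,m$. Consider
$$\sum_iJ(\{i\})-\sum_{ij\in H}J(\{i,j\})\le kJ(\emptyset).\tag{4}$$
At each frequency put $p_i=|Q_{ix}|^2\Phi_{e_x}/\Phi_{e_i}$ and $q_i=1/(1+p_i)$, where $\Phi$ denotes spectral density. The error spectrum of a set $S$ is $\Phi_{e_x}/(1+\sum_{i\in S}p_i)$, and $1/(1+p_i+p_j)\ge q_iq_j$.

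The multilinear function $\sum_iq_i-\sum_{ij\in H}q_iq_j$ attains its maximum over the unit cube at a vertex. There it counts the nodes of a subgraph minus its edges, which is at most $\alpha(H)$. So (4) holds if $\alpha(H)\le k$.

Now take $p_i=0$ on a maximum independent set and $p_i\to\infty$ elsewhere. The left side of (4) tends to $\alpha(H)J(\emptyset)$. Thus (4) is valid if and only if $\alpha(H)\le k$. ∎

## V. Relation between $d$-separation and guaranteed efficiency

**Definition 9 (Alternation distance).** Form a bipartite multigraph $\Lambda$. Its two vertex classes are the components of $\Gamma(a,b)$ and the components of $\Gamma(a,\star)$. Each $v\in V$ contributes one edge, joining the two components that contain $v$. Let $\ell(a,b)$ be the distance in $\Lambda$ between the two components that contain $\partial$.

Since $\Lambda$ is bipartite, $\ell(a,b)$ is odd or infinite.

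**Theorem 10 (Efficiency law).** With $\ell=\ell(a,b)$,
$$\rho(a,b)=\cos^2\frac{\pi}{2\ell},$$
which is read as $1$ when $\ell=\infty$. Moreover, if $\ell<\infty$ and $0<\gamma\le\pi/(2\ell)$, every LDIM on $(G,d)$ satisfies
$$\sin^2(\ell\gamma)\,J(a)\le\sin^2\!\gamma\;J(\emptyset)+\cos^2\!\gamma\;J(b).\tag{5}$$
For each $\gamma<\pi/(2\ell)$ the coefficient on the left of (5) cannot be increased.

*Proof.* Let $K_0$ be the ground component of $\Gamma(a,b)$. Suppose $h:V\to\mathbb R$ is constant on the components of $\Gamma(a,\star)$ and equals $\lambda$ on its ground component. Applying (2) to the pair $(a,\star)$ and the function $h-\lambda$ gives
$$\langle M_h\xi_a,\xi_\emptyset\rangle=\lambda\langle\xi_a,\xi_\emptyset\rangle=\lambda J(a).$$
Combining this with (2) for the pair $(a,b)$, we obtain, for any $g$ as in Lemma 4,
$$\lambda J(a)=\langle M_{h-g}\xi_a,\xi_\emptyset\rangle+\langle M_g\xi_a,\xi_b\rangle.\tag{6}$$

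*The case $\ell=\infty$.* Let $g=h$ be the indicator of the nodes whose edges in $\Lambda$ cannot be reached from $K_0$, and let $\lambda=1$. Then (6) gives $J(a)\le\sqrt{J(a)J(b)}$. Hence $J(a)\le J(b)$ and $\rho(a,b)=1$.

*The inequality for $\ell<\infty$.* For $v\in V$, let $i(v)$ be the distance from $K_0$ to the component of $v$ in $\Gamma(a,b)$, truncated at $\ell-1$. Let $j(v)$ be the distance from $K_0$ to its component in $\Gamma(a,\star)$, truncated at $\ell$. Before truncation, the two distances are either both infinite, or they differ by one and the first is even. Hence $|i(v)-j(v)|=1$.

Put $\beta=i\gamma$, $\alpha=j\gamma$ and $\sigma=j-i$, viewed as functions on $V$, and choose
$$h=\sin\alpha,\qquad g=\cos\gamma\,\sin\beta,\qquad\lambda=\sin\ell\gamma .$$
Since $\alpha=\beta+\sigma\gamma$, we have $h-g=\sigma\sin\gamma\cos\beta$. Equation (6) becomes
$$\lambda J(a)=\langle M_{\sigma\cos\beta}\,\xi_a,\ \sin\gamma\;\xi_\emptyset\rangle+\langle M_{\sin\beta}\,\xi_a,\ \cos\gamma\;\xi_b\rangle .$$
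The squared norms of $M_{\sigma\cos\beta}\xi_a$ and $M_{\sin\beta}\xi_a$ add up to $J(a)$, so the Cauchy–Schwarz inequality gives (5). At $\gamma=\pi/(2\ell)$, inequality (5) reads $R(a)\ge\cos^2(\pi/2\ell)R(b)$.

*Sharpness.* Fix $0<\gamma<\pi/(2\ell)$. Take a shortest path $K_0,\dots,K_\ell$ between the ground components in $\Lambda$, and let $v_k$ be the node joining $K_{k-1}$ and $K_k$. Write $\alpha_k,\beta_k,\sigma_k$ for the values at $v_k$. Then $\{\alpha_k,\beta_k\}=\{(k-1)\gamma,k\gamma\}$ and $\sigma_k=(-1)^{k-1}$.

On the list $(\emptyset,a,b,\star)$ define $X_v=0$ off the path, and
$$X_{v_k}=\frac{m_km_k^T}{\cos\alpha_k\cos\beta_k},\qquad m_k=\Big(\frac{\lambda\sigma_k\cos\beta_k}{\sin\gamma},\ 1,\ \frac{\lambda\sin\beta_k}{\cos\gamma},\ 0\Big)^T .$$
All the cosines are positive, so this is a Gram family. Its entries satisfy
$$X_{v_k}[a,\emptyset]=\frac{\lambda}{\sin\gamma}\,\frac{\sigma_k}{\cos\alpha_k},\qquad X_{v_k}[a,\emptyset]-X_{v_k}[a,b]=\frac{\lambda}{\sin\gamma\cos\gamma}\,\frac{\sigma_k}{\cos\beta_k}.$$

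A free component of $\Gamma(a,\star)$ contains either none of the $v_k$, or two consecutive ones with equal $\alpha$ and opposite $\sigma$. This proves $C(a,\star)$. The same argument with $\beta$ proves $C(a,b)$, and $C(a,\emptyset)$ is trivial. By telescoping,
$$F(a)=\sum_{k=1}^{\ell}\frac{\tan k\gamma-\tan(k-1)\gamma}{\sin\gamma}=\frac{\tan\ell\gamma}{\sin\gamma}=\sum_vX_v[a,\emptyset].$$
Finally, the form of $m_k$ gives $\sin^2\!\gamma\,F(\emptyset)+\cos^2\!\gamma\,F(b)=\lambda^2F(a)$.

Lemma 6 with $\mathcal B=\{a\}$ now yields LDIMs with
$$J(a)\ge F(a)-\varepsilon,\qquad \sin^2\!\gamma\,J(\emptyset)+\cos^2\!\gamma\,J(b)\le\lambda^2F(a)+\varepsilon .$$
Since $F(a)>0$, the coefficient $\lambda^2$ in (5) is optimal. Since $\lambda<1$, for small $\varepsilon$ these LDIMs satisfy $R(a)<\cos^2\!\gamma\,R(b)$. Letting $\gamma\uparrow\pi/(2\ell)$ completes the proof. ∎

The possible guarantees are therefore
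$$0,\quad \tfrac34,\quad 0.9045\ldots,\quad 0.9504\ldots,\quad\dots,\quad 1 .$$
If the graph guarantees any positive fraction, it guarantees at least three quarters.

**Remark.** For $3\le\ell<\infty$ the cone $\mathcal K$ is not polyhedral. Otherwise the optimal coefficient in (5) would be piecewise linear in $\sin^2\gamma$, whereas $\sin^2\ell\gamma$ is a polynomial of degree $\ell$ in $\sin^2\gamma$.

From now on, a set $A\subseteq V\setminus\{x\}$ stands for its causal pattern throughout, or for its non-causal pattern throughout. In either case, and for any delays, Definition 3 reduces to the following.

- $\Gamma(A,B)$ has the edges $p-c$ for $p\to c$ with $p\notin A$ and $c\in an(B)$, and it joins $B\setminus A$ to $\partial$.
- $\Gamma(A,\star)$ is given by the same rule with $\{x\}$ in place of $B$.

**Example 1 (A guarantee of three quarters).** Take the graph with edges
$$1\to4\leftarrow2\to5\leftarrow3,\qquad 1\to x\leftarrow5 .$$
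Two of the sensors $3,4,5$ may be used. Let $A=\{4,5\}$ and $B=\{3,4\}$.

The components of $\Gamma(A,B)$ are $\{\partial,3\}$, $\{1,2,4\}$, $\{5\}$ and $\{x\}$. Those of $\Gamma(A,\star)$ are $\{\partial,x,1\}$, $\{2,3,5\}$ and $\{4\}$. The shortest path in $\Lambda$ uses the nodes $3,2,1$, so $\ell(A,B)=3$. Similarly $\ell(A,\{3,5\})=\infty$. Hence $A$ always explains at least 75% of the variance explained by the best pair.

Scalar nodes already approach this bound. Let $y_1,y_2,y_3$ be white with variances $\eta,1,2$. Up to arbitrarily small noise, put
$$y_4=y_1-y_2,\qquad y_5=y_3-y_2,\qquad y_x=y_1/\eta+y_5 .$$
Then
$$J(\emptyset)=\eta^{-1}+3,\qquad J(A)=\frac{\eta^{-2}}{\eta^{-1}+3/2},\qquad J(B)=\frac{(\eta^{-1}-1)^2}{\eta^{-1}+1}.$$
As $\eta\to0$ we get $R(A)\to9/2$ and $R(B)\to6$.

The guarantee depends on linearity. Let $y_1,y_2,y_3$ be independent fair bits, and let every other node be the sum of its parents modulo 2. Then $y_x$ is determined by the sensors in $B$ and is independent of those in $A$. No argument valid for all Bayesian networks can therefore prove the bound.

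Every odd $\ell$ occurs. Use a zigzag with $\ell$ sources and $\ell-1$ colliders, and give $x$ the first source and the even colliders as parents. Let $A$ consist of all the colliders, and let $B$ consist of the odd colliders and the last source.

We now identify the case $\rho=1$. Say that $A$ *dominates* $B$ if $J(A)\le J(B)$ for every LDIM on $(G,d)$. Put $U(B)=an(\{x\}\cup B)$.

**Theorem 11 (Dominance).** The following are equivalent:

1. $A$ dominates $B$;
2. every path from $x$ to $B$ in the moral graph of $U(B)$ meets $A$, endpoints included;
3. $dsep(x,\ A\cap U(B),\ B\setminus A)$.

If they fail and $d\equiv0$, then $J(B)/J(A)$ can be made arbitrarily small using scalar nodes and constant gains.

*Proof.* Write $U=U(B)$. By Theorem 10, statement 1 fails exactly when $\ell(A,B)<\infty$. This means that $x$ is joined to $B\setminus A$ by the edges of $\Gamma(A,B)$ and $\Gamma(A,\star)$ not incident to $\partial$. These are the edges $p\to c$ with $p\notin A$ and $c\in U$.

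A path along these edges can cross a node of $A$ only by passing between two of its parents. Conversely, two nodes outside $A$ in a family $fa(c)$, $c\in U$, are joined by these edges. So such a path exists exactly when statement 2 fails. Statements 2 and 3 are equivalent by the moralization criterion.

For the last assertion, take a path $x=v_0,\dots,v_r\in B$ in the moral graph that avoids $A$, with $v_{k-1},v_k\in fa(c_k)$ and $c_k\in U$. For $v\in U\setminus(B\cup\{x\})$, let $v^+$ be the next node on a chain with fewest edges from $v$ to $B\cup\{x\}$. Define
$$L_0=\sum_{k=1}^r\mathbf 1_{c_k}(\mathbf 1_{v_{k-1}}-\mathbf 1_{v_k})^T,\qquad L_1=\mathcal I-\sum_{v\in U\setminus(B\cup\{x\})}\mathbf 1_{v^+}\mathbf 1_v^T,\qquad L=L_0+\eta L_1 .$$

After reordering the nodes, $L_1$ is unit triangular. So each principal minor of $L$ is a monic polynomial in $\eta$, and is nonzero for small $\eta>0$. Row $c$ of $L$ is supported on $fa(c)$. Thus $Ly=\nu$, with $\nu$ standard white noise, defines an LDIM on $G$ once each row is divided by its diagonal entry.

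Adding the equations indexed by $U$ gives
$$(1+\eta)y_x-y_{v_r}+\eta\sum_{v\in B}y_v=\sum_{v\in U}\nu_v,$$
so $J(B)\le n$.

Let $u=\mathbf 1_{V\setminus A}$, so that $L_0u=0$, and let $\zeta=(Lu)^T\nu(0)$. Then $\mathbf E[\zeta y(0)]=u$ and $\mathbf E[\zeta y(t)]=0$ for $t\ne0$. Hence $\zeta\perp\mathcal Y(A)$ and $\mathbf E[\zeta y_x(0)]=1$. It follows that
$$J(A)\ge\frac1{\mathbf E\zeta^2}=\frac{1}{\eta^2\|L_1u\|^2}\to\infty\quad\text{as }\eta\to0.\qquad∎$$

Taking $A\subseteq B$ recovers the irrelevance theorem of [1] for a target node, together with its converse. In one important case dominance is all that the graph says.

**Corollary 12 (Sensors downstream of the target).** Suppose $\mathcal A$ consists of $\emptyset$, $\star$ and sensor sets that each contain a descendant of $x$. For nonempty sets this is automatic in a strongly connected network. Then $\mathcal K$ consists of all $F\ge0$ such that $F(\star)=0$ and $F(A)\le F(B)$ whenever $A$ dominates $B$, the empty set included.

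*Proof.* Necessity is clear. For sufficiency, put $X_x[a,b]=\min\{F(a),F(b)\}$ and $X_v=0$ for $v\ne x$. The matrix $X_x$ is the Gram matrix of the indicators of the intervals $[0,F(a)]$. Every set dominates $\emptyset$, so $X_x[a,\emptyset]=F(a)$.

Condition $C(a,b)$ can therefore fail only if $F(a)>F(b)$ and $x$ lies in a free component of $\Gamma(a,b)$. Suppose $F(a)>F(b)$, so that $a$ is a set $A$ and $b\neq\emptyset$. If $b=\star$, then $x$ is adjacent to $\partial$. Otherwise $b$ is a set $B$ not dominated by $A$. Since $an(x)\subseteq an(B)$, the path from $x$ to $B\setminus A$ in the proof of Theorem 11 lies in $\Gamma(A,B)$. In both cases the component of $x$ is not free. ∎

## VI. Optimal sparse estimators

Let $M\subseteq V\setminus\{x\}$ be the candidate sensors and let $1\le k\le|M|$. A set $A\subseteq M$ with $|A|\le k$ is *structurally optimal* if it dominates every $B\subseteq M$ with $|B|\le k$. There may be exponentially many competitors, but few need to be examined.

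**Theorem 13.** An algorithm running in time polynomial in $n$, uniformly in $k$, finds a structurally optimal set or certifies that none exists.

*Proof.* We use criterion 2 of Theorem 11 and the following rerouting step. Suppose a path from $x$ in a moral graph uses a family $fa(c)$ with $c\notin U(S)$. Follow the path up to the first such family, step to $c$, and continue down a chain to a node $b$. The resulting walk lies in the moral graph of $U(S\cup\{b\})$.

*Finding a candidate.* Start with $S=\emptyset$. Call $b\in M\setminus S$ *eligible* if the moral graph of $U(S\cup\{b\})$ contains a path from $x$ to $b$ with no internal node in $M$. Add eligible nodes one at a time, until $|S|=k$ or no node is eligible.

Any $A\subseteq M$ that dominates $S$ contains $S$, because the path to a missing node would avoid $A$. So if $|S|=k$, the set $S$ is the only candidate.

If no node is eligible, then $S$ dominates $M$ and is structurally optimal. To see this, suppose a path from $x$ to $M$ in the moral graph of $U(M)$ avoids $S$, and stop it at its first node in $M$. If all its families $fa(c)$ have $c\in U(S)$, its endpoint is eligible. Otherwise reroute it along a chain from $c$ to the first node $b$ of $M$ on that chain. Since $c\notin U(S)$, we have $b\notin S$, and $b$ is eligible. Both cases are contradictions.

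*Testing the candidate.* Let $A=S$ have size $k$, and suppose it fails to dominate some $B\subseteq M$ with $|B|\le k$. Put $A'=A\cap an(B)$. Take a path from $x$ to $B$ that avoids $A$ in the moral graph of $U(B)$. If it uses a family $fa(c)$ with $c\notin U(A')$, reroute it along a chain from the first such $c$ to $B$. That chain avoids $A$, since otherwise $c\in an(A')$. In either case we get a node $b\in B\setminus A$ and a path from $x$ to $b$ that avoids $A$ in the moral graph of $U(A'\cup\{b\})$.

If some $a\in A$ lies outside $A'\setminus an(b)$, this path shows that $A$ does not dominate $(A\setminus\{a\})\cup\{b\}$. Otherwise each of the $k$ nodes of $A$ has a descendant in $B\setminus\{b\}$, which has at most $k-1$ nodes. Two nodes $a,a'\in A$ then share a descendant $b'\in B$, and the same path shows that $A$ does not dominate $(A\setminus\{a,a'\})\cup\{b,b'\}$.

It therefore suffices to test the $O(k^2|M|^2)$ sets of size at most $k$ obtained from $A$ by removing at most two nodes and adding at most two. Each dominance or eligibility test is one graph search. ∎

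By Theorem 11, the answer is the same for causal and non-causal estimation. When $d\equiv0$, it is also the same for scalar and vector nodes.

## VII. Conclusion

When node dimensions are unrestricted, one semidefinite cone contains everything that a graph and its delays imply about the Wiener errors for a target, up to closure. For two schemes, the cone gives the guarantee $\cos^2(\pi/2\ell)$, of which $d$-separation is the limiting case. It also leads to a polynomial-time solution of the structure-based sparse estimation problem illustrated in [1]. For prescribed node dimensions the cone remains a valid outer bound, and Proposition 8 shows that the exact problem is then coNP-hard.

## Appendix

### A. Proof of Lemma 6

The network has one layer for each $a\in\mathcal B$, and every node owns one source in each layer. In layer $a$, pattern $a$ sees the time-zero source values only through their differences, which bounds its error from below. The other patterns receive enough information to meet their upper bounds.

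*Sources.* Fix $0<\eta\le\varepsilon/n$ and put $Y_v=X_v[\mathcal B,\mathcal B]+\eta\mathcal I$. Let $s_v(t)=(s_{a,v}(t))_{a\in\mathcal B}$, $v\in V$, be mutually uncorrelated white processes with covariances $Y_v^{-1}$. For $b\in\mathcal A$ and $a\in\mathcal B$ define
$$\kappa_b(t)=\sum_v\sum_{a'\in\mathcal B}X_v[a',b]\,s_{a',v}(t),\qquad\zeta_a=\sum_v\big(Y_vs_v(0)\big)_a .$$
Note that $\kappa_\star=0$. The matrix obtained by bordering $Y_v$ with the column $X_v[\mathcal B,b]$ and the corner $X_v[b,b]$ is positive semidefinite, whether or not $b\in\mathcal B$. Its Schur complement gives
$$\mathbf E\,\kappa_b(0)^2=\sum_vX_v[b,\mathcal B]\,Y_v^{-1}X_v[\mathcal B,b]\le F(b).\tag{7}$$
Also, for every node $v$,
$$\mathbf E\,\zeta_a^2=F(a)+n\eta,\qquad\mathbf E[\zeta_a\,s_{a',v}(t)]=\begin{cases}1&\text{if }a'=a\text{ and }t=0,\\0&\text{otherwise.}\end{cases}\tag{8}$$

*Node signals.* Choose an integer $t_0$ such that $t_0+2\sum_{p\to c}d_{pc}$ is below every finite value of every pattern in $\mathcal A$. For $a\in\mathcal B$ and $a(v)<+\infty$ define the release time
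$$\theta_{a,v}=\begin{cases}a(v)+1&\text{if }a(v)\text{ is finite},\\ t_0&\text{if }a(v)=-\infty.\end{cases}$$
For each $a\in\mathcal B$, give the nodes the following scalar entries.

- (E1) If $a(v)<+\infty$, node $v$ has the entry $s_{a,v}(t-\theta_{a,v})$.
- (E2) If $p\to c$ and $a(p)<+\infty$, each descendant $w$ of $c$ has the entry $(s_{a,c}-s_{a,p})\big(t-\theta_{a,p}-d_{pc}-d(c,w)\big)$.

These entries can be generated on $(G,d)$. An entry (E1) is local noise. An entry (E2) at $w=c$ is local noise minus the entry (E1) of $p$ delayed by $d_{pc}$. For $w\ne c$, fix a tree of least-delay chains rooted at $c$. The entry at $w$ is then the corresponding entry at its predecessor $w'$ in the tree, delayed by $d_{w'w}$. The local noise of $v$ consists of finite linear combinations of time shifts of $s_v$, so it is stationary with rational spectrum.

*What a pattern can compute.* Let $a\in\mathcal B$ and $b\in\mathcal A$. If $v-\partial$ is an edge of $\Gamma(a,b)$, then $a(v)<+\infty$ and $\theta_{a,v}\le b(v)$. So pattern $b$ observes $s_{a,v}(0)$.

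If $p\to c$ satisfies (G2) with descendant $w$, then $a(p)<+\infty$ and $\theta_{a,p}+d_{pc}+d(c,w)\le b(w)$. So pattern $b$ observes $s_{a,c}(0)-s_{a,p}(0)$.

These observations span all combinations $\sum_v\mu(v)s_{a,v}(0)$ in which $\mu$ sums to zero on each free component of $\Gamma(a,b)$. Condition $C(a,b)$ says that $\mu(v)=X_v[a,\emptyset]-X_v[a,b]$ has this property. Summing over the layers proves the following fact.

(∗) If $C(a,b)$ holds for all $a\in\mathcal B$, then $\kappa_\emptyset(0)-\kappa_b(0)$ is a finite linear combination of samples of entries (E1) and (E2) observed by $b$.

*The target.* By hypothesis, (∗) applies to $b=\star$. Thus $\kappa_\emptyset(t)$ is a finite combination of present and past values of the entries of $y_x$. Append $\kappa_\emptyset(t)$ to $y_x$ as a last entry, which is not passed to any child. Substituting the equations of the other entries of $y_x$ expresses it through the local noise of $x$ and the parents of $x$, with the required delays. No self-loop is needed.

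Give one zero entry to any node that has none. Multiply all entries of $y_x$ except the last by a small constant $\tau>0$, and divide the corresponding outgoing gains by $\tau$. Choose $\tau$ so that these entries have total variance at most $\varepsilon/2$. Finally, add independent white noise of a small variance $\eta'>0$ to the equation of every entry.

Order the entries as follows: first (E1), then (E2) along each tree, and last $\kappa_\emptyset$. In this order $Q$ is strictly triangular, with causal finite impulse responses. So every principal submatrix of $\mathcal I-Q$ has a stable causal inverse. The added noise makes the noise spectra positive definite. We have obtained an LDIM on $(G,d)$ with the stated dimensions. The added noise changes each entry by a term that is uncorrelated with all the $s_v$ and whose variance tends to zero with $\eta'$.

*Upper bounds.* Suppose $C(a,b)$ holds for all $a\in\mathcal B$. Estimate the last entry of $y_x(0)$ by the combination in (∗), with coefficients adjusted for $\tau$. Estimate the other entries by zero. When $\eta'=0$, the error in the last entry is $\kappa_b(0)$, so by (7) the total error is at most $F(b)+\varepsilon/2$. There are finitely many estimators, each fixed and of finite length. Hence a sufficiently small $\eta'$ gives $J(b)\le F(b)+\varepsilon$ for all such $b$.

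*Lower bounds.* Let $a\in\mathcal B$ satisfy $\sum_vX_v[a,\emptyset]=F(a)$. If $a(x)\ge0$, the ground is isolated in $\Gamma(a,\star)$. Summing $C(a,\star)$ over the free components then gives $F(a)=0$, and there is nothing to prove.

Assume $a(x)<0$. By (8):

- every entry (E2) is orthogonal to $\zeta_a$ at all times;
- an entry (E1) at $v$ is correlated with $\zeta_a$ only if it belongs to layer $a$, and then only at time $\theta_{a,v}>a(v)$;
- the last entry of $y_x$ can be correlated with $\zeta_a$ only at time $0>a(x)$.

Therefore $\zeta_a\perp\mathcal Y(a)$. The covariance of $\zeta_a$ with the last entry of $y_x(0)$ is $\sum_vX_v[a,\emptyset]=F(a)$, so this is also its covariance with the last entry of $\xi_a$. By the Cauchy–Schwarz inequality and (8),
$$J(a)\ge\frac{F(a)^2}{F(a)+n\eta}\ge F(a)-n\eta\ge F(a)-\varepsilon .\qquad∎$$
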